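# A Short Proof of the Completeness Criteria for Additive Instrumental Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

D'Haultfoeuille (2006) gave three criteria for the completeness of $X$ for $Z$ when $\mu(X)=\nu(Z)+\varepsilon$, where $\mu$ is one-to-one, $\nu(Z)$ has full support and $\varepsilon$ is an independent error with a density. His proof relies on Wiener's Tauberian theorem and on two papers of Mattner. We give a direct proof that uses none of these results. The main step, bounded completeness when the characteristic function of $\varepsilon$ has no real zero, follows from a variance computation and Plancherel's identity. The two positive criteria are obtained at full strength. The negative one is proved for functions that are integrable given $Z$, and for integrable functions under an exponential moment condition. An example shows that, for integrable functions, it is false as originally printed.

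**Keywords:** completeness, instrumental variables, location families, Wiener's Tauberian theorem.

**Résumé**

Nous démontrons directement les critères de complétude de D'Haultfoeuille (2006) pour un modèle additif à erreur indépendante et à support plein. Un calcul de variance et l'identité de Plancherel remplacent le théorème taubérien de Wiener. Les deux critères positifs sont obtenus sous les hypothèses d'origine. Le critère négatif vaut pour les fonctions intégrables sachant $Z$. Pour les fonctions intégrables, nous l'établissons sous une condition de moment exponentiel et donnons un contre-exemple à l'énoncé initial.

**Mots-clés :** complétude, variables instrumentales, modèles de translation, théorème taubérien de Wiener.

## 1 Introduction

Given two random vectors $X$ and $Z$, call a real Borel function $h$ a *null function* if

$$\mathbb E[\,|h(X)|\mid Z]<\infty\quad\text{and}\quad \mathbb E[h(X)\mid Z]=0\qquad\text{a.s.}\tag{1.1}$$

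Then $X$ is *complete* for $Z$ when every null function with $\mathbb E|h(X)|<\infty$ satisfies $h(X)=0$ a.s. It is *bounded complete* when this is required of bounded null functions only. Such conditions deliver identification in nonparametric instrumental regression (see Newey and Powell, 2003).

Theorem 2.3 of D'Haultfoeuille (2006) gives criteria for these properties in an additive model.[^1] It is proved by reduction to location families, after which three substantial results take over. Bounded completeness comes from the Tauberian theorem of Wiener (1932), as in Ghosh and Singh (1966). Completeness comes from Mattner (1992), whose proof rests on a local convolution theorem for Fourier transforms of tempered distributions. Incompleteness comes from Mattner (1993).

The difficulty in Wiener's theorem is that one wants to divide by a characteristic function $\psi$ which is merely continuous. The usual proofs show that $1/\psi$ is locally the Fourier transform of an integrable function, by series expansions and localization or by Gelfand's theory. Newman (1975) gave a short proof of the corresponding lemma for Fourier series. Other proofs use distributions (Korevaar, 1965), the Ahlfors–Heins theorem (Esterle, 1980) or operator theory (van Neerven, 1997). The short argument of Kac (1965) needs an extra moment condition.

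The purpose of this note is to prove the criteria from first principles. Its main point is that, for a probability density, no division is needed. The variance of $e^{it'\varepsilon}$ is $1-|\psi(t)|^2$, so $\psi(t)\neq0$ says exactly that this variance is less than one. A product of $n$ independent centered copies is then exponentially small, and Plancherel's identity does the rest. I have not seen this argument elsewhere. Its ingredients are familiar: centered products are Hoeffding's device for degenerate $U$-statistics (see van der Vaart, 1998, chapters 11 and 12), and the comparison of geometric rates recalls Gelfand's and Newman's proofs.

For the other two criteria the ideas are known ones, and the gain lies in the tools. For completeness we divide by $\psi$ where it is smooth, in the spirit of Kac (1965) and Mattner (1992), but Fubini's theorem and a Liouville-type rescaling replace distribution theory. For incompleteness we use exponential null functions, as Mattner (1993) does, and prove in a few lines that the required complex zero exists. This last criterion needs a correction, explained after Theorem 2.1.

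Section two states the results, section three notes what they mean for instrumental regression, and section four contains the proofs.

[^1]: A revised version appeared as D'Haultfoeuille (2011). All numbering and comments here refer to the 2006 text.

## 2 Main results

Write $X=(X_0,W)$ and $Z=(Z_0,W)$, where $W$ collects the common components and $X_0\in\mathbb R^d$. All maps are Borel. In the definition of bounded completeness, "bounded" now means that $h(\cdot,w)$ is bounded for $\mathbb P^W$-almost all $w$.

We say that $X$ is *complete in the wide sense* if every null function, integrable or not, satisfies $h(X)=0$ a.s. This is the analogue of the completeness of a parametric family, where integrability is required separately for each parameter value. It implies completeness under any further integrability requirement on $h$.

### 2.1 The criteria

The model is

$$\mu(X)=\nu(Z)+\varepsilon,\tag{2.1}$$

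with all three terms in $\mathbb R^d$. Let $\psi(t,w)=\mathbb E[e^{it'\varepsilon}\mid W=w]$. A *complex zero* of $\psi(\cdot,w)$ is a point $t\in\mathbb C^d$ at which this expectation converges absolutely and equals zero.

The assumptions are those of D'Haultfoeuille (2006). Statements involving $w$ are required for $\mathbb P^W$-almost all $w$, and the constants and sets in them may depend on $w$.

**A1.** The map $\mu(\cdot,w)$ is one-to-one.

**A2.** $Z_0$ and $\varepsilon$ are independent given $W$.

**A3.** Given $W=w$, the law of $\nu(Z)$ is absolutely continuous and has support $\mathbb R^d$.

**A4.** Given $W=w$, the error has a density $f_\varepsilon(\cdot,w)$.

**A5.** $\psi(\cdot,w)$ has no zero in $\mathbb R^d$.

**A6.** Either $f_\varepsilon(\cdot,w)$ is Gaussian, or $\psi(\cdot,w)$ is $C^\infty$ outside a finite set and, for some $C$ and $m$,

$$f_\varepsilon(x+y,w)\le C(1+\|x\|^2)^m f_\varepsilon(y,w)\qquad\text{for all }x,y.\tag{2.2}$$

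**A7.** One of two conditions is met:

i) $\psi(\cdot,w)$ has a complex zero $t$, with $|\operatorname{Re}t|<|s_0|$ for some real vector $s_0$ such that $\mathbb E[e^{-s_0'X_0}\mid W=w]<\infty$;

ii) $f_\varepsilon(\cdot,w)$ is not Gaussian, and $\mathbb E[\exp(\delta_1\|\varepsilon\|^{1+\delta_2})\mid W=w]<\infty$ for some $\delta_1,\delta_2>0$.

We shall use only the support condition in A3, and only the existence of the zero in A7 i).

**Theorem 2.1** *Assume (2.1) and A1–A4.*

*1) Under A5, $X$ is bounded complete for $Z$.*

*2) Under A5 and A6, $X$ is complete in the wide sense, and hence complete, for $Z$.*

*3) Under A7, $\psi(\cdot,w)$ has a complex zero $t$ for almost all $w$, and $X$ is not complete in the wide sense for $Z$. If for almost all $w$ the zero can be chosen so that*

$$\mathbb E\big[\exp\big(-(\operatorname{Im}t)'\mu(X)\big)\mid W=w\big]<\infty,\tag{2.3}$$

*then $X$ is not complete for $Z$.*

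Parts 1 and 2 contain the corresponding parts of the original theorem. The original part 3 asserts that A7 alone rules out completeness. What the reduction to location families yields, however, is the wide-sense statement, because an exponential null function need not be integrable. Condition (2.3) makes it integrable, and appears to be what A7 i) was meant to ensure. It holds at every complex zero if $\nu(Z)$ has all exponential moments given $W=w$. It cannot simply be omitted:

**Proposition 2.2** *There is a model (2.1), with $d=1$ and no $W$, which satisfies A1–A5, A7 i) and A7 ii), and in which $X$ is complete for $Z$.*

### 2.2 Three lemmas

The theorem rests on three facts about a single random vector $\varepsilon$ with a density. Let $\psi$ be its characteristic function and let $f$ be the density of $-\varepsilon$. With the convention $\hat u(t)=\int e^{-it'x}u(x)\,dx$, we have

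$$\hat f=\psi,\qquad g*f(v)=\mathbb E\,g(v+\varepsilon).$$

A Borel function $g$ is called *tempered* if $\int|g(x)|(1+\|x\|)^{-N}dx<\infty$ for some integer $N\ge1$.

**Lemma 2.3** *Suppose that $\psi$ has no real zero. If $g$ is a bounded Borel function and $g*f=0$ everywhere, then $g=0$ a.e.*

**Lemma 2.4** *Suppose that $\psi$ has no real zero and is $C^\infty$ outside a finite set $A$. If $g$ and $|g|*f$ are tempered and $g*f=0$ a.e., then $g=0$ a.e.*

**Lemma 2.5** *Suppose that $\mathbb E\exp(\delta_1\|\varepsilon\|^{1+\delta_2})<\infty$ for some $\delta_1,\delta_2>0$. If $\psi$ has no complex zero, then $\varepsilon$ is Gaussian.*

Lemma 2.3 is Wiener's theorem for probability densities. Lemma 2.5 is usually deduced from theorems of Hadamard and Marcinkiewicz. Our proof of it combines the classical Borel–Carathéodory and ridge inequalities (see Lukacs, 1970, chapter 7, or Forré, 2026, appendix A.4, for the latter).

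## 3 Implications for instrumental regression

Suppose that $Y=\varphi(X)+\eta$, where $\mathbb E(\eta\mid Z)=0$ and $\varphi(X)$ is integrable given $Z$. Any two candidates for $\varphi$ differ by a null function. Hence, under (2.1) and A1–A5, two candidates with a bounded difference agree almost surely. If A6 also holds, all candidates agree almost surely, with no unconditional moment restriction.

Proposition 2.2 shows that a light-tailed, non-Gaussian first-stage error does not by itself prevent identification among integrable functions. The tails of the instrument matter as well.

## 4 Proofs

Let $\mathcal K$ be the space of functions

$$k(x)=\int\chi(t)e^{it'x}dt,\qquad\chi\in C_c^\infty(\mathbb R^d).$$

These are the Schwartz functions whose Fourier transform has compact support. For tempered $g$,

$$\Big(\int gk=0\ \text{ for all }k\in\mathcal K\Big)\Longrightarrow\big(g=0\ \text{ a.e.}\big).\tag{4.1}$$

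Indeed, $\mathcal K$ is stable under multiplication by $e^{it'x}$. So the integrable function $gk$ has zero Fourier transform, and $gk=0$ a.e. It remains to apply this to the rational translates of one nonzero $k$.

### 4.1 Lemma 2.3

We may assume $|g|\le1$. Let $S_n=\varepsilon_1+\dots+\varepsilon_n$ be a sum of independent copies of $\varepsilon$. Since $g*f=0$, the variable $g(v+S_n)$ has mean zero given any $n-1$ of the summands. Therefore

$$\mathbb E\big[g(v+S_n)e^{it'S_n}\big]=\mathbb E\Big[g(v+S_n)\prod_{j=1}^n\big(e^{it'\varepsilon_j}-\psi(t)\big)\Big],$$

because every term of the expanded product other than $e^{it'S_n}$ omits some $\varepsilon_j$. The $n$ factors are independent, each with mean square modulus $1-|\psi(t)|^2$. By the Cauchy–Schwarz inequality,

$$\big|\mathbb E\big[g(v+S_n)e^{it'(v+S_n)}\big]\big|\le\big(1-|\psi(t)|^2\big)^{n/2}.\tag{4.2}$$

Take $k(x)=\int\chi(t)e^{it'x}dt$ in $\mathcal K$. As $\psi$ is continuous and has no real zero, there is $\rho\in(0,1)$ with $1-|\psi|^2\le\rho^2$ on the support of $\chi$. Put

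$$F=gk,\qquad F_n(v)=\mathbb E\,F(v+S_n).$$

Then $\|F_n\|_1\le\|F\|_1$ and $\hat F_n=\psi^n\hat F$. Integrating (4.2) against $|\chi|$ gives $\|F_n\|_\infty\le\|\chi\|_1\rho^n$. By Plancherel's identity,

$$(2\pi)^{-d}\int|\psi|^{2n}|\hat F|^2=\int|F_n|^2\le\|F\|_1\|\chi\|_1\,\rho^n.$$

Fix $\sigma\in(\rho,1)$. Since $\psi(0)=1$, we have $|\psi|^2\ge\sigma$ on a ball $B$ around the origin. Thus $\int_B|\hat F|^2=O\big((\rho/\sigma)^n\big)$, so the continuous function $\hat F$ vanishes on $B$. In particular $\int gk=\hat F(0)=0$, and (4.1) concludes. ∎

### 4.2 Lemma 2.4

For every Schwartz function $l$, the function $(|g|*f)*|l|$ is finite everywhere. Fubini's theorem then gives

$$g*(f*l)=(g*l)*f=(g*f)*l=0.\tag{4.3}$$

If $k\in\mathcal K$ and $\hat k$ vanishes near $A$, then $\hat k/\psi\in C_c^\infty$, so $k=f*l$ for some $l\in\mathcal K$. Hence

$$g*k=0\quad\text{whenever $k\in\mathcal K$ and $\hat k$ vanishes near $A$.}\tag{4.4}$$

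To treat the points of $A$, fix $\kappa\in\mathcal K$ with $\hat\kappa=1$ near $0$. For $a\in A$ let $\kappa_{a,\delta}(x)=\delta^de^{ia'x}\kappa(\delta x)$, whose transform is $\hat\kappa((t-a)/\delta)$. We consider only $\delta\in(0,1]$ so small that these transforms have disjoint supports for distinct $a$. Applying (4.4) to $\kappa_{a,\delta}-\kappa_{a,\delta'}$ shows that

$$Q(v)=e^{-ia'v}\,(g*\kappa_{a,\delta})(v)$$

does not depend on $\delta$. Its derivatives are

$$\partial^\alpha Q(v)=\delta^{d+|\alpha|}\int g(x)e^{-ia'x}(\partial^\alpha\kappa)\big(\delta(v-x)\big)\,dx.\tag{4.5}$$

Let $N$ be an exponent for which $g$ is tempered. Since $|(\partial^\alpha\kappa)(\delta y)|\le C_\alpha\delta^{-N}(1+\|y\|)^{-N}$, the right side of (4.5) is $O(\delta^d)$ when $|\alpha|=N$ and $v$ is fixed. Letting $\delta\to0$, we find that $Q$ is a polynomial.

If $Q\neq0$, some $\partial^\alpha Q$ is a nonzero constant $c$. Then (4.5) says that $g*l(v)=ce^{ia'v}$ for a Schwartz function $l$, and (4.3) gives $c\,\psi(a)=0$. This is impossible, so $g*\kappa_{a,\delta}=0$ for each $a\in A$.

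Finally, for any $k\in\mathcal K$, the transform of $k-\sum_{a\in A}\kappa_{a,\delta}*k$ vanishes near $A$. By (4.4),

$$g*k=\sum_{a\in A}(g*\kappa_{a,\delta})*k=0.$$

As $\mathcal K$ is stable under reflection, evaluating at $0$ and using (4.1) concludes. ∎

### 4.3 Lemma 2.5

Let $U=u'\varepsilon$ for a unit vector $u$, and let $\gamma=1+1/\delta_2$. Young's inequality gives $|xU|\le\delta_1|U|^{1+\delta_2}+C|x|^\gamma$. So $z\mapsto\mathbb E e^{zU}$ is entire. Having no zero, it equals $e^{L(z)}$ for an entire function $L(z)=\sum_{n\ge1}c_nz^n$. The $c_n$ are real, because $e^L$ is positive on $\mathbb R$ and $L(0)=0$. Moreover, since $|\mathbb Ee^{zU}|\le\mathbb E|e^{zU}|$,

$$\operatorname{Re}L(z)\le L(\operatorname{Re}z)\le C'(1+|z|^\gamma).\tag{4.6}$$

Integrate $\operatorname{Re}L(Re^{i\theta})=\sum_jc_jR^j\cos j\theta$ over $[0,2\pi]$ against the nonnegative functions $1\pm\cos n\theta$. This gives $|c_n|R^n\le2C'(1+R^\gamma)$ for all $R>0$, so $L$ is a polynomial.

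Suppose that its degree is $n\ge3$. Choose $\theta\in\{\pi/n,2\pi/n\}$ with $c_n\cos n\theta=|c_n|$. In the first inequality of (4.6), put $z=Re^{i\theta}$, divide by $R^n$ and let $R\to\infty$. We get $|c_n|\le|c_n|\,|\cos\theta|^n$, which is false since $0<\theta<\pi$.

Thus $L$ has degree at most two, and $u'\varepsilon$ is Gaussian for every $u$. ∎

### 4.4 Theorem 2.1

Two standard facts are used, solely to ensure measurability (Kechris, 1995, 15.2, 18.1 and 21.10).

(a) A one-to-one Borel map from a Borel subset of a Euclidean space into a Euclidean space has a Borel image and a Borel inverse.

(b) If a Borel set of pairs $(w,t)$ in a product of Euclidean spaces has a nonempty section for $\mathbb P^W$-almost all $w$, then some Borel map $t(w)$ selects a point of that section for almost all $w$.

**Reduction for parts 1 and 2.** Let $h$ be a null function. By A1 and (a), $h(X)=g(\mu(X),W)$ a.s. for a Borel function $g$. We set $g=0$ off the image of $(x,w)\mapsto(\mu(x,w),w)$, so that $g(\cdot,w)$ is bounded whenever $h(\cdot,w)$ is. By A2 and A4,

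$$\mathbb E[h(X)\mid Z]=\int g(\nu(Z)+e,W)f_\varepsilon(e,W)\,de\quad\text{a.s.},\tag{4.7}$$

and likewise with $|h|$ and $|g|$. It is therefore enough to show that $g(\cdot,w)=0$ a.e., for almost all $w$.

Fix $w$ outside a null set and drop it from the notation. By (1.1), (4.7) and A3, there is a dense set $D\subset\mathbb R^d$ on which $|g|*f<\infty$ and $g*f=0$.

**Part 1.** If $g$ is bounded, then $g*f$ is continuous, because translation is continuous in $L^1$. So $g*f=0$ everywhere, and Lemma 2.3 applies.

**Part 2, non-Gaussian case.** The reflected density $f$ also satisfies (2.2), where we may take $m\ge0$. Fix $v_0\in D$. For every Borel function $u$,

$$|u|*f(v)\le C(1+\|v-v_0\|^2)^m\;|u|*f(v_0).$$

Taking $u=g$ shows that $|g|*f$ is tempered. Taking $u=g\mathbf 1_{\{|g|>n\}}$ and using dominated convergence shows that $g*f$ is the locally uniform limit of the continuous functions $(g\mathbf 1_{\{|g|\le n\}})*f$. Hence $g*f$ is continuous, and vanishes everywhere.

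Next, pick $y_0$ with $f(y_0)>0$. By (2.2),

$$f(v_0-x)\ge C^{-1}f(y_0)\,(1+\|x+y_0-v_0\|^2)^{-m}.$$

Since $|g|*f(v_0)<\infty$, the function $g$ is tempered too, and Lemma 2.4 applies.

**Part 2, Gaussian case.** This is the usual argument for exponential families. If $\Sigma$ is the covariance matrix of $\varepsilon$, then $f(v-x)=c(v)e^{v'\Sigma^{-1}x}f(-x)$ with $c(v)>0$. So

$$G(s)=\int e^{s'x}g(x)f(-x)\,dx$$

converges absolutely and vanishes on the dense set $\Sigma^{-1}D$. Its real domain of absolute convergence is convex, hence equal to $\mathbb R^d$. Thus $G$ is entire and vanishes on $\mathbb R^d$, and so on $i\mathbb R^d$. By uniqueness of Fourier transforms, $g=0$ a.e.

**Part 3.** A complex zero exists for almost all $w$, by assumption under A7 i) and by Lemma 2.5 under A7 ii). The set of pairs $(w,t)$ such that $t$ is a complex zero of $\psi(\cdot,w)$ is Borel, so (b) provides a Borel choice $t(w)$. Define

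$$h(X)=\operatorname{Re}\exp\big(i\,t(W)'\mu(X)\big).$$

By A2, $h(X)$ is integrable given $Z$, and

$$\mathbb E[h(X)\mid Z]=\operatorname{Re}\big[e^{i\,t(W)'\nu(Z)}\,\psi(t(W),W)\big]=0.$$

Given $Z$, the vector $\mu(X)$ has a density, while the zeros of $y\mapsto\cos((\operatorname{Re}t)'y)$ form a Lebesgue null set. So $h(X)\neq0$ a.s., which proves the wide-sense statement.

For the last statement, add the Borel condition (2.3) to the set from which $t(w)$ is selected. Then $M(W)=\mathbb E[\,|h(X)|\mid W]$ is finite a.s., and $h(X)/(1+M(W))$ defines a nonzero integrable null function. ∎

### 4.5 Proposition 2.2

Let $Z$ be standard Cauchy, and let $\varepsilon$ be independent of $Z$ with density $e^x/(e-1)$ on $[0,1]$. Take $\nu(z)=z$ and $\mu(x)=\sinh(x^3)$, and define $X=\mu^{-1}(Z+\varepsilon)$. Then A1–A4 and A7 ii) hold. The characteristic function

$$\psi(t)=\frac{e^{1+it}-1}{(e-1)(1+it)}$$

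is smooth and has no real zero, so A5 holds.

This function vanishes at $t=2\pi+i$. Also, for every real $s$,

$$e^{|sX|}\le C_s\,e^{|X|^3/2}\le C_s(1+2|Z+\varepsilon|)^{1/2},$$

which is integrable. Hence A7 i) holds, with $s_0=7$ for instance.

Now let $h$ be an integrable null function and put $g=h\circ\mu^{-1}$. Since

$$\int\frac{|g|*f(v)}{\pi(1+v^2)}\,dv=\mathbb E|g(Z+\varepsilon)|<\infty,$$

the function $|g|*f$ is tempered. So is $g$, because the density of $Z+\varepsilon$ is at least $c/(1+x^2)$ for some $c>0$. Finally $g*f=0$ a.e., because $Z$ has a positive density. Lemma 2.4 gives $g=0$ a.e., and so $h(X)=0$ a.s. ∎
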